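\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Gnk}{\mathcal G_{n,k}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Hub condensation in degeneracy-restricted exponential random graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the edge-triangle exponential random graph model to graphs of degeneracy at most $k$ prevents it from collapsing onto dense graphs. The restricted model, known as the edge-triangle DERGM, is sparse and can still have a linear number of triangles. We ask where it puts them.

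We show that it puts them on a few hubs, which appear one at a time. As the triangle parameter passes $(\log n)/s$, for $s=k-1,\dots,2$, one more vertex becomes adjacent to almost the whole graph. Beyond $\log n$ all hubs disappear. An explicit variational formula gives the hub degrees inside each window in which a hub is born. The first hub grows continuously, while every later birth involves a jump. We also show that, for generic sparse data, the maximum likelihood estimate divided by $\log n$ converges to one of only $k-1$ points. For $k\ge3$ the fitted model has a vertex of linear degree with probability bounded away from zero. If the data have a small positive number of triangles per vertex, the fitted model is bimodal and gives the observed triangle count exponentially small probability.
\end{abstract}

\section{Introduction}

The edge-triangle model is the standard example of an exponential random graph model (ERGM) that behaves badly. It is meant to describe clustering, but a reward for triangles tends to produce nearly complete graphs; see \citet{Handcock}, \citet{RFZ}, \citet{Schweinberger} and \citet{CD}. \citet{KPB} proposed removing the dense graphs from the sample space by bounding the degeneracy. They proved that the edge and triangle counts then become stable statistics and that, under a condition on the number of nearly modal graphs, the mass does not concentrate on those graphs. They also fitted the model to networks for which the unrestricted fit fails. Their results do not say what a sample from the model looks like, and that is the subject of this paper.

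In several other sparse ensembles the location of the triangles is understood. \citet{CE} bounded the numbers of regular and $k$-out graphs with linearly many triangles. \citet{HLM} proved that in a typical such regular graph almost all triangles lie in disjoint cliques. \citet{CHH1,CHH2} weighted a sparse random graph by the number of vertices in triangles, with a parameter of order $\log n$, and found a threshold and its critical window. We use the same scale. Cliques and hubs both occur in the ERGMs with growing degrees studied by \citet{CookDembo}, and \citet{YRF} found a sequence of Tur\'an phases in the dense edge-triangle model. None of these results covers a bound on the degeneracy, which forbids dense subgraphs but permits vertices of any degree.

Recall that a graph is \emph{$k$-degenerate} if its vertices can be ordered so that each has at most $k$ earlier neighbors. Let $\Gnk$ be the set of such graphs on $[n]=\{1,\dots,n\}$, and let $t(g)=(e(g),\triangle(g))$ count the edges and triangles of $g$.

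\begin{definition}[Edge-triangle DERGM, \citealp{KPB}]
For $\theta\in\mathbb R^2$ put $p=\ee^{\theta_1}$, $q=\ee^{\theta_2}$ and $w(g)=p^{e(g)}q^{\triangle(g)}$. The model is the distribution
\[
\PP_\theta(G=g)=\frac{w(g)}{c_k(\theta)}\quad(g\in\Gnk),\qquad c_k(\theta)=\sum_{g\in\Gnk}w(g).
\]
\end{definition}

\paragraph{Examples.} Start with a clique of $k-s$ hubs, and join each new vertex to all the hubs and to $s$ other earlier vertices. A new vertex has about $n^s$ choices, and whichever it makes, it closes at least
\[
\tau_s=\binom k2-\binom s2
\]
triangles. Each hub therefore trades entropy for triangles. For $s=1$ the same trade is available without hubs: join each new vertex to an existing $k$-clique. The graphs built in this way from a $k$-clique are the \emph{$k$-trees}.

\medskip
To compare these constructions with each other and with the empty graph, put
\[
z_0=(0,0),\qquad z_s=(k,\tau_s)\ \ (1\le s\le k),\qquad M_s=n^s\ee^{\theta\cdot z_s},\qquad M=\max_{0\le s\le k}M_s .
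\]
Thus $M_0=1$, $M_k=(np)^k$, and
\begin{equation}\label{eq:ratio}
M_s/M_{s+1}=q^s/n\qquad(1\le s<k).
\end{equation}

\begin{definition}[Phases]
A sequence of parameters $\theta=\theta(n)$ is in \emph{phase $s$} if $|\theta|=o(n)$ and $M_r=o(M_s)$ for all $r\ne s$.
\end{definition}

The table shows what we prove for $\theta=(a\log n,b\log n)$ with any $a>-1$. In every row the graph has $(k-o(1))n$ edges.
\begin{center}
\begin{tabular}{llll}
\hline
Phase & Range of $b$ & $\lim\triangle(G)/n$ & Vertices of linear degree\\
\hline
$k$ & $b<1/(k-1)$ & $0$ & none\\
$2\le s\le k-1$ & $1/s<b<1/(s-1)$ & $\tau_s$ & exactly $k-s$, of degree $n-o(n)$\\
$1$ & $b>1$ & $\binom k2$ & none\\
\hline
\end{tabular}
\end{center}

\begin{remark}\rm
The scale $\log n$ is the one that data select: Theorem~\ref{thm:mle} shows that the maximum likelihood estimate (MLE) has this order. Our results do not contradict the non-degeneracy theorem of \citet{KPB}. That theorem concerns the mass of the most probable graphs, whereas ours concern the degrees and the sufficient statistics.
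\end{remark}

\begin{remark}\rm
Two known ideas enter the proofs. The first is that a $k$-degenerate graph contains $O(n^{\alpha})$ copies of a fixed graph with independence number $\alpha$; see \citet{AS} and \citet{Liu}. Lemma~\ref{lem:sets} is a weighted form of this bound. The second is the coding of acyclic structures by parking functions, used by \citet{FR} for forests and by \citet{Priez} for acyclic automata; see \citet{SP} for the corresponding volumes. Lemma~\ref{lem:box} is a weighted form of this coding. We prove the versions that we use.
\end{remark}

The paper is organized as follows. Section~\ref{sec:phases} estimates the normalizing constant, determines the number of hubs in each phase, and describes the windows in which hubs are born. Section~\ref{sec:mle} finds the limit of the MLE and studies the fitted model. Section~\ref{sec:data} compares this limit with published fits. Section~\ref{sec:count} contains the sharp counting argument behind the results on hubs, and Section~\ref{sec:disc} lists what remains open.

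\section{Phases and hubs of DERGMs}\label{sec:phases}

We first show, in Theorem~\ref{thm:Z}, that the examples above account for the normalizing constant. We then describe the phases in Theorem~\ref{thm:phases} and the transitions in Theorem~\ref{thm:window}.

\paragraph{Notation.} The integer $k\ge2$ is fixed and $n\to\infty$. Constants in $O(\cdot)$, and those named $C$, depend only on $k$. The degrees of $G$ are $d_1\ge d_2\ge\cdots$. We write $H$ for the set of vertices of degree at least $n/\log n$, so that $|H|\le 2k\log n$.

\subsection{The normalizing constant}

\begin{theorem}[Normalizing constant]\label{thm:Z}
Uniformly in $\theta\in\mathbb R^2$,
\[
\log c_k(\theta)=n\log M+O(n+|\theta|).
\]
\end{theorem}

Summing over all vertex orders would lose a factor $n!$, which is far too much. We work with orientations instead.

A \emph{parent system} gives each $v\in[n]$ a set $P(v)$ of at most $k$ \emph{parents}, so that the arcs from vertices to their parents form no directed cycle. The underlying graphs are exactly the members of $\Gnk$. For each $g\in\Gnk$ we fix one parent system. For a set $S$ of at most $k$ vertices, let $w(S)=p^{|S|}q^{e(g[S])}$. Every triangle has exactly one vertex whose parents include the other two, so
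\begin{equation}\label{eq:factor}
t(g)=\sum_v\bigl(|P(v)|,\,e(g[P(v)])\bigr),\qquad w(g)=\prod_v w(P(v)).
\end{equation}
Whenever we add up weights of sets, the sets have size at most $k$.

A \emph{tip} of $S$ is a member that is not a parent of another member. The tips are pairwise non-adjacent. Call $S$ \emph{full of rank $r$} if it has $k$ vertices and $r$ tips, and every pair in $S$ other than a pair of tips is adjacent. The $k-r$ non-tips form the \emph{base} of $S$, and each of them is a parent of every tip. Such a set has weight $M_r/n^r$. The full sets of rank $1$ are the $k$-cliques, and those of rank $k$ are the independent $k$-sets.

\begin{lemma}\label{lem:sets}
In every parent system:
\begin{enumerate}
\item[(a)] the independent sets of size $j$ have total weight at most $M_k^{j/k}$;
\item[(b)] the full sets of rank $r$ have total weight $O(M_r)$;
\item[(c)] the sets that are neither independent nor full have total weight $O(Mn^{-1/(2k)})$;
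\item[(d)] for $2\le r<k$ and $\delta\le1$, the full sets of rank $r$ whose base contains a vertex of degree at most $\delta n$ have total weight $O(\delta M_r)$.
\end{enumerate}
In particular, $\sum_Sw(S)\le CM$.
\end{lemma}

\begin{proof}
Every member of $S$ is reached from a tip by fewer than $k$ steps to a parent. Hence the tips determine $S$ up to $O(1)$ choices, and there are $O(n^r)$ sets with $r$ tips. This gives (b), and (a) is the bound $(np)^j$. For (d), choose one tip, choose the base among its parents, and choose the other $r-1$ tips among the neighbors of the base vertex of low degree.

For (c), let $\hat q=\max(q,1)$. The sets of size $j$ with $r\ge1$ tips have total weight $O(M_{j,r})$, where
\[
M_{j,r}=n^rp^j\hat q^{\binom j2-\binom r2}.
\]
We have $M_{r,r}=M_k^{r/k}\le M^{r/k}$ and $M_{k,r}\le\max(M_r,M_k)\le M$. Since $\log M_{j,r}$ is quadratic in $j$ with leading coefficient $\frac12\log\hat q$, interpolation gives
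\begin{equation}\label{eq:interp}
M_{j,r}\le M^{j/k}\,\hat q^{-(j-r)(k-j)/2}\le M\qquad(r\le j\le k).
\end{equation}
A set that is not independent has $r<j$. If $\hat q\le n^{1/k}$, then $M_{j,r}=M_{j,r+1}\hat q^{\,r}/n\le Mn^{-1/k}$. If $q>n^{1/k}$ and $j<k$, then \eqref{eq:interp} gives $M_{j,r}\le Mq^{-1/2}$. If $q>n^{1/k}$ and $j=k$, a set that is not full has at most $\tau_r-1$ edges, so these sets have total weight $O(M/q)$.
\end{proof}

A \emph{rule} $\omega$ assigns to each set $S$ a number $\omega(S)\ge0$ that depends only on $S$ and on the parent sets of its members. The weight $w$ is a rule. The \emph{height} of a vertex is the length of the longest directed path starting from it. Given a parent system, list the sets by the greatest height of a member, with $\emptyset$ first and ties broken in a fixed order. Starting at $0$, lay down consecutive half-open intervals $I_\omega(S)$ of lengths $\omega(S)$ in this order.

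\begin{lemma}\label{lem:box}
Fix a rule $\omega_v$ for each vertex $v$. The boxes $\prod_vI_{\omega_v}(P(v))$ of distinct parent systems are disjoint. Consequently, over any family of parent systems in which $\sum_S\omega_v(S)\le U_v$ for all $v$, the sum of $\prod_v\omega_v(P(v))$ is at most $\prod_vU_v$.
\end{lemma}

\begin{proof}
We recover the system from a point $\xi$ of its box. Suppose that the vertices of height less than $j$ and their parent sets are known. Then so are the intervals of all sets of such vertices. A vertex $v$ has height at most $j$ exactly when $\xi_v$ lies in one of these intervals for $\omega_v$, and that interval identifies $P(v)$. Induction on $j\ge0$ proves disjointness. The second claim follows by comparing volumes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Lemmas~\ref{lem:sets} and~\ref{lem:box} and \eqref{eq:factor} give $c_k(\theta)\le(CM)^n$. The empty graph gives $c_k(\theta)\ge M_0^n$.

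Let $q\ge1$ and $1\le s\le k$. Make $[k]$ a clique, and join each $v>k$ to $[k-s]$ and to $s$ other smaller vertices. This gives $n^{sn}\ee^{O(n)}$ graphs, each of weight at least $\ee^{-O(|\theta|)}(M_s/n^s)^n$.

If $q<1$, then $M=\max(M_0,M_k)$ by \eqref{eq:ratio}. Join each $v>2k$ to $k$ smaller vertices of the opposite parity. This gives $n^{kn}\ee^{O(n)}$ bipartite graphs of weight $p^{k(n-2k)}$.
\end{proof}

The same argument shows that a family of sets of small total weight is rarely used.

\begin{lemma}\label{lem:rare}
Let $|\theta|\le n$ and $0<\eta\le1$. Mark some sets $S$, by a criterion that depends only on $S$, the parent sets of its members, and $H$. Suppose that the marked sets have total weight at most $\eta M$ for every $g\in\mathcal A\subseteq\Gnk$. Then
\[
\PP_\theta(G\in\mathcal A\text{ and at least $\eps n$ vertices have a marked parent set})\le(C\eta^{\eps})^n .
\]
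\end{lemma}

\begin{proof}
Fix $H$, in at most $2^n$ ways. Apply Lemma~\ref{lem:box} to the rule that equals $w/\eta$ on marked sets and $w$ on the others. Its total is $O(M)$, so the event has weight at most $\eta^{\eps n}(CM)^n$. Divide by the lower bound in Theorem~\ref{thm:Z}.
\end{proof}

In particular, if the marked sets always have total weight $o(M)$, then with probability at least $1-\ee^{-n}$ only $o(n)$ vertices have a marked parent set.

\subsection{The number of hubs}

\begin{theorem}[Hubs in each phase]\label{thm:phases}
Suppose that $\theta$ is in phase $s$. Then the following limits hold in probability.
\begin{enumerate}
\item $t(G)/n\to z_s$.
\item If $2\le s\le k-1$, then $d_i/n\to1$ for $i\le k-s$, and $d_{k-s+1}/n\to0$.
\item If $s\in\{0,1,k\}$, then $d_1/n\to0$.
\end{enumerate}
\end{theorem}

In the phases of part 2 there are about $(k-s)n^2/2$ two-stars. The fraction of two-stars that close into triangles therefore tends to zero, although the number of triangles is linear.

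The number of hubs is not visible at the precision of Theorem~\ref{thm:Z}. Splitting the graph into several parts, each with its own hubs, changes the count only by a factor $\ee^{O(n)}$. For this reason part 2 is proved in Section~\ref{sec:count}.

\begin{proof}[Proof of parts 1 and 3]
If $s=0$, the nonempty sets have total weight $o(M)$ by Lemma~\ref{lem:sets}. If $s\ge1$, then $M\to\infty$, and the sets that are not full of rank $s$ have total weight $o(M)$. Lemma~\ref{lem:rare} and \eqref{eq:factor} give part 1.

For $s=0$, part 3 follows from $d_1\le e(G)$. For $s=k$, the independent $k$-sets that meet $H$ have total weight at most $M|H|/n=o(M)$. So only $o(n)$ vertices have a parent in $H$, and $d_1=o(n)$.

Let $s=1$. There are $\binom nk(kn-k^2+1)^{n-k-2}$ labeled $k$-trees on $n$ vertices \citep{BP}, so $c_k(\theta)\ge(kM)^n\ee^{-o(n)}$. In any parent system a $k$-clique is determined by its tip and $k-1$ parents of the tip. Hence there are at most $kn$ such cliques, each of weight $M/n$. The other sets have total weight at most $\eta M$, with $\eta=o(1)$.

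Suppose that a vertex $u$ has $m\ge\eps n$ children and lies in $j$ of the $k$-cliques. Then $j\le(k-1)m+k$. Choose the children, and apply Lemma~\ref{lem:box} with the rule $w(S)\mathbf 1\{u\in S\}$ for them and $w(S)\mathbf 1\{u\notin S\}$ for all other vertices. For given $u,m,j$, the total weight is at most
\[
\bigl((k+2\eta)M\bigr)^n\binom nm\alpha^m(1-\alpha)^{n-m},\qquad
\alpha=\frac{j/n+\eta}{k+2\eta}\le\frac mn-\frac\eps k+o(1).
\]
The binomial probability is exponentially small by Hoeffding's inequality. There are $O(n^3)$ choices of $u,m,j$, so $d_1/n\to0$.
\end{proof}

\subsection{The birth of a hub}

By \eqref{eq:ratio}, phases $s+1$ and $s$ meet when $q^s$ is of order $n$. Fix $2\le s\le k-1$ and let $h=k-s$. It turns out that there are then $h$ hubs. A fraction $x$ of the vertices is joined to all of them, and a fraction $y_i$ to all but the $i$th.

For $r\ge2$ and $x,y\ge0$, define the continuous function
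\[
\phi_r(x,y)=
\begin{cases}
y\log\dfrac{(x+y)^r}{r!\,y}, & (r-1)y\le x,\\[2ex]
(r-1)\Bigl[(x+y)\log(x+y)-x\log\dfrac{rx}{r-1}-y\Bigr]+x-y\log(r-1)!, & (r-1)y\ge x,
\end{cases}
\]
with $\phi_r(x,0)=0$ and $0\log0=0$. It satisfies
\begin{equation}\label{eq:scale}
\phi_r(cx,cy)=c\,\phi_r(x,y)+(r-1)\,cy\log c\qquad(c>0).
\end{equation}
On the simplex $\{x+y_1+\dots+y_h=1,\ x,y_i\ge0\}$, put
\[
F_\lambda(x,y_1,\dots,y_h)=\phi_s(0,x)+\sum_{i=1}^h\bigl[\phi_{s+1}(x,y_i)-y_i\log\lambda\bigr].
\]

\begin{theorem}[Critical windows]\label{thm:window}
Suppose that $q^s/n\to\lambda\in(0,\infty)$, $M\to\infty$ and $|\theta|=o(n)$. Then
\[
\log c_k(\theta)=n\log M_s+n\max F_\lambda+o(n).
\]
Moreover, in probability, $d_{h+1}/n\to0$, and the distance from $(d_1,\dots,d_h)/n$ to the set
\[
\{(1-y_1,\dots,1-y_h):(x,y_1,\dots,y_h)\text{ maximizes }F_\lambda\}
\]
tends to zero.
\end{theorem}

The limiting degrees do not depend on the edge parameter. The next result describes them. Call a point of the simplex \emph{symmetric} if $y_1=\dots=y_h$.

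\begin{proposition}\label{prop:max}
Every maximizer of $F_\lambda$ has $x>0$.
\begin{enumerate}
\item If $h=1$, the maximizer is unique and continuous in $\lambda$. The limit $x$ of $d_1/n$ equals
\[
\ee\,(k-1)(1-1/k)^{k-1}\lambda
\]
when this number is at most $1-1/k$. Otherwise it is the root in $(1-1/k,1)$ of
\[
\ee\,k(k-1)\,\lambda\,x^{k-2}(1-x)=1 .
\]
\item If $h\ge2$, all maximizers are symmetric for large $\lambda$, and none is symmetric for small $\lambda$. For some $\lambda$ both kinds occur, and no choice of maximizer is continuous on $(0,\infty)$.
\end{enumerate}
\end{proposition}

Thus a later hub does not catch up with the older ones gradually. The hub degrees pass from unequal to equal by a jump.

\begin{proof}
On the face $x=0$, \eqref{eq:scale} shows that the maximum is at a vertex. Also
\[
F_\lambda(x,1-x,0,\dots,0)=F_\lambda(0,1,0,\dots,0)+x\log(1/x)+O_\lambda(x),
\]
so no maximizer lies on that face.

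For $h=1$, the derivative of $F_\lambda(x,1-x)$ is
\[
\log\frac{\ee s\lambda\,(s/(s+1))^s}{x}\quad\text{for }x\le\frac s{s+1},\qquad
\log\bigl(\ee s(s+1)\lambda x^{s-1}(1-x)\bigr)\quad\text{for }x\ge\frac s{s+1}.
\]
It is continuous and decreases strictly from $+\infty$ to $-\infty$. Setting $s=k-1$ gives part 1.

For part 2, put $\rho_i=y_i/x$ and $f(\rho)=\phi_{s+1}(1,\rho)$. By \eqref{eq:scale},
\[
F_\lambda=A(x)+x\sum_if(\rho_i),
\]
where $A(x)$ is $(s-x)\log x$ plus an affine function. So $A''=-(s+x)/x^2$. The function $f$ is continuously differentiable on $(0,\infty)$, and
\[
f''(\rho)=\frac{s\rho(2+\rho)-1}{\rho(1+\rho)^2}\quad(\rho<1/s),\qquad f''(\rho)=\frac s{1+\rho}\quad(\rho>1/s).
\]
Let $\rho_*\in(0,1/4)$ solve $s\rho(2+\rho)=1$. Then $f$ is strictly concave below $\rho_*$ and strictly convex above it. Varying the $\rho_i$ with their sum fixed shows that
\begin{enumerate}
\item[(i)] a maximizer with all $\rho_i\le\rho_*$ is symmetric;
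\item[(ii)] a maximizer has at most one $\rho_i>\rho_*$.
\end{enumerate}
We claim also that
\begin{enumerate}
\item[(iii)] the point with all $\rho_i=\rho_*$ is never a maximizer.
\end{enumerate}
Write $\rho=\rho_*$. The third and fourth derivatives of $f$ there are
\[
f_3=\frac{2s}{\rho(1+\rho)},\qquad f_4=-f_3\,\frac{2+5\rho}{\rho(1+\rho)} .
\]
If $h\ge3$, add $(2\eps,-\eps,-\eps)$ to three of the $\rho_i$. This increases $F_\lambda$ by $xf_3\eps^3+o(\eps^3)$.

Let $h=2$, so that $x=1/(1+2\rho)$, and suppose that the point is a maximizer. First add a small $\eta>0$ to both $\rho_i$. This changes $x$ by $-2x^2\eta+O(\eta^2)$. Along the symmetric line, the first derivative of $F_\lambda$ in $x$ vanishes at our point, and the second is $A''$ because $f''(\rho)=0$. So $F_\lambda$ changes by $-2x^2(s+x)\eta^2+o(\eta^2)$. Next add $(\eps,-\eps)$, where $\eps^2=6f_3\eta/|f_4|$. The further change is
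\[
x\bigl(f_3\eta\eps^2+f_4\eps^4/12\bigr)+o(\eta^2)=\frac{6sx}{2+5\rho}\,\eta^2+o(\eta^2).
\]
The net change is positive if $3s/(2+5\rho)>x(s+x)$. Since $1/s=\rho(2+\rho)$, this is equivalent to $1-\rho-10\rho^2-5\rho^3>0$, which holds for $\rho<1/4$. This proves (iii).

The only term of $F_\lambda$ that depends on $\lambda$ is $-(1-x)\log\lambda$. Hence the maximizers have $x\to1$ as $\lambda\to\infty$ and $x\to0$ as $\lambda\to0$. By (i) and (ii), they are eventually symmetric in the first case and non-symmetric in the second. A limit of maximizers is a maximizer, and by (i)--(iii) a limit of non-symmetric ones is non-symmetric. So the values of $\lambda$ that admit each kind form two nonempty closed sets covering $(0,\infty)$, and these sets must meet. A continuous choice of maximizer would split $(0,\infty)$ into two disjoint nonempty closed sets, which is impossible.
\end{proof}

\section{Maximum likelihood estimation and the fitted model}\label{sec:mle}

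By \eqref{eq:factor}, every $g\in\Gnk$ has $e(g)\le kn$ and $0\le\triangle(g)\le\frac{k-1}2e(g)$. The model polytope, divided by $n$, therefore converges to the triangle $\mathcal T$ with vertices $z_0,z_1,z_k$. In this section we observe graphs $g_{obs}\in\Gnk$ with
\[
t(g_{obs})/n\to z=(\mu,\nu)\in\operatorname{int}\mathcal T .
\]

\subsection{The limit of the MLE}

\begin{theorem}[Limit of the MLE]\label{thm:mle}
For large $n$ the MLE $\hat\theta$ exists, and $\hat\theta/\log n$ is bounded. If $\tau_{s+1}/k<\nu/\mu<\tau_s/k$ for some $1\le s\le k-1$, then
\[
\frac{\hat\theta}{\log n}\longrightarrow\Bigl(-\frac{s^2+\tau_s}{ks},\ \frac1s\Bigr).
\]
\end{theorem}

To leading order, the estimate records only which of $k-1$ intervals contains the number of triangles per edge. In particular, the limit is $(-1,1/(k-1))$ whenever $\nu/\mu<1-1/k$.

\begin{proof}
Put $\theta=\beta\log n$. By Theorem~\ref{thm:Z}, the log-likelihood divided by $n\log n$ is $\Lambda(\beta)+o(1+|\beta|)$, uniformly in $\beta$, where
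\[
\Lambda(\beta)=\beta\cdot z-\max_{0\le r\le k}(r+\beta\cdot z_r).
\]
Since $z$ is interior, $\Lambda(\beta)\le-c|\beta|$ for some $c>0$. Hence the MLE exists, $\hat\theta/\log n$ is bounded, and its limit points maximize $\Lambda$.

Under the stated condition, $z=\pi_0z_0+\pi_sz_s+\pi_{s+1}z_{s+1}$ with positive weights of sum one. So $\Lambda(\beta)\le-s\pi_s-(s+1)\pi_{s+1}$, with equality exactly when $r=0,s,s+1$ all attain the maximum in $\Lambda$. Since $\tau_s-\tau_{s+1}=s$, the equations $s+\beta\cdot z_s=s+1+\beta\cdot z_{s+1}=0$ have the stated point as their only solution. There the maximum is indeed zero, because $r+\tau_r/s$ is concave in $r$ and takes equal values at $s$ and $s+1$.
\end{proof}

\subsection{Hubs in the fitted model}

\begin{theorem}[Interior values force a hub]\label{thm:force}
Let $k\ge3$. Put $X=\triangle(G)$ if $q\le n^{2/3}$, and $X=\frac{k-1}2e(G)-\triangle(G)$ otherwise. For every $\eps>0$ there is $\delta>0$ such that, for large $n$ and all $|\theta|\le n$,
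\[
\PP_\theta(X\ge\eps n,\ d_1\le\delta n)\le\ee^{-n}.
\]
Consequently, $\liminf\PP_{\hat\theta}(d_1>\delta n)>0$ for some $\delta=\delta(k,z)>0$.
\end{theorem}

In other words, samples without a hub lie near one of two sides of $\mathcal T$, however the parameters are tuned. The last statement holds even if the observed graphs have bounded degrees.

\begin{proof}
We apply Lemma~\ref{lem:rare} with $\mathcal A=\{d_1\le\delta n\}$. On $\mathcal A$, the full sets of ranks $2,\dots,k-1$ have total weight $O(\delta M)$.

If $q\le n^{2/3}$, mark all sets that are not independent, and note that $M_1\le Mn^{-1/3}$ by \eqref{eq:ratio}. If $q>n^{2/3}$, mark all nonempty sets that are not $k$-cliques, and note that $M_k=M_{k-1}n/q^{k-1}\le Mn^{-1/3}$. In both cases, by Lemma~\ref{lem:sets}, the marked sets have total weight $O(\delta M)$ for large $n$. By \eqref{eq:factor}, each vertex contributes between $0$ and $\binom k2$ to $X$, and it contributes $0$ unless its parent set is marked. Taking $\delta$ small gives the bound.

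For the last statement, the likelihood equation $\EE_{\hat\theta}\,t(G)=t(g_{obs})$ shows that $\EE_{\hat\theta}X\ge2\eps n$ for some $\eps=\eps(k,z)>0$. As $X\le\binom k2n$, we get $\PP_{\hat\theta}(X\ge\eps n)\ge\eps/\binom k2$.
\end{proof}

\subsection{Bimodality of the fitted model}

\begin{theorem}[A gap in the triangle count]\label{thm:gap}
Let $k\ge3$ and $0<\mu<k$. There is $c=c(k,\mu)>0$ such that, if $0<\nu<c$, then for every $\eps>0$
\[
\PP_{\hat\theta}\bigl(\eps n\le\triangle(G)\le cn\bigr)\le\ee^{-\Omega(n)}.
\]
\end{theorem}

The observed count lies inside this gap, and it is also the mean of the fitted model. So both sides of the gap carry probability bounded away from zero. The model matches the data by mixing graphs with almost no triangles and graphs with too many. This is the classical failure of the unrestricted model, with a hub in place of the dense graph.

\begin{proof}
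We take $c\le(1-1/k)\mu$. Then $1\le q\le n^{2/3}$ for large $n$, by Theorem~\ref{thm:mle}.

First we show that $M\le K$ for large $n$, where $K=K(k,\mu)$. The sets of size less than $k$ have total weight $O(M^{1-1/k})+o(M)$. If $M>K$ with $K$ large enough, Lemma~\ref{lem:rare} shows that with probability $1-o(1)$ at most $(k-\mu)n/(2k)$ vertices have fewer than $k$ parents. Then $\EE_{\hat\theta}\,e(G)\ge(\frac{k+\mu}2-o(1))n$, contrary to the likelihood equation.

Let $E$ be the set of vertices whose parent set is not independent, and let $m=|E|$. On the event in question, $\eps n/\binom k2\le m\le cn$. The independent sets that meet $H$ have total weight $o(M)$. After discarding an event of probability $\ee^{-n}$, we may therefore assume that at most $2m$ vertices have a parent in $H$. For $2\le r<k$, there are then $O(m^r)$ full sets of rank $r$ with base inside $H$. All other sets that are not independent have total weight $o(M)$, by Lemma~\ref{lem:sets}. So, for large $n$, the sets that are not independent have total weight at most
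\[
U=CK(m/n)^2 .
\]

Let $g'$ consist of the edges from vertices outside $E$ to their parents. It is a triangle-free member of $\Gnk$, and $w(g)=w(g')\prod_{v\in E}w(P(v))$. We claim that, for given $E$ and $g'$, the sum of $\prod_{v\in E}w(P(v))$ over the graphs $g$ under consideration is at most $(k^2U)^m$.

To see this, we adapt Lemma~\ref{lem:box} and rebuild $g$ from $g_0=g'$ in rounds. In round $j$, take in a fixed order the pairs $(S,g_j[S])$ that contain an edge and have not appeared before. Give each the next free interval of length $p^{|S|}q^{e(g_j[S])}$. Then form $g_{j+1}$ by adding the parent edges of every untreated $v\in E$ with $g_j[P(v)]=g[P(v)]$. An untreated vertex of least height always qualifies, so the process ends with $g$.

Assign to $g$ the product, over $v\in E$, of the intervals of the pairs $(P(v),g[P(v)])$. A point of this box determines the rounds one after another, so the boxes are disjoint. Each $S$ receives at most $\binom k2$ intervals, each of length at most $w(S)$ because $q\ge1$. Hence the boxes lie in $[0,k^2U)^E$, and the claim follows.

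Since $\sum_{g'}w(g')\le c_k(\theta)$, the probability for a given $m$ is at most
\[
\binom nm(k^2U)^m\le\bigl(\ee k^2CKm/n\bigr)^m\le2^{-m},
\]
provided that $c\le1/(2\ee k^2CK)$. Summing over $m\ge\eps n/\binom k2$ finishes the proof.
\end{proof}

\section{Comparison with fits to real networks}\label{sec:data}

For $k=3$, Theorem~\ref{thm:mle} has two limits. They are $(-1,1/2)$ for data with fewer than $2/3$ triangles per edge, and $(-4/3,1)$ for data with more. \citet{KPB} report three fits with $k=3$, which we rescale below.
\begin{center}
\begin{tabular}{lrcc}
\hline
Network & $n$ & Reported $\hat\theta$ & $\hat\theta/\log n$\\
\hline
Sampson & 18 & $(-1.62,\ 0.36)$ & $(-0.56,\ 0.12)$\\
Faux Mesa High & 205 & $(-5.13,\ 2.62)$ & $(-0.96,\ 0.49)$\\
Ecoli & 418 & $(-5.32,\ 2.65)$ & $(-0.88,\ 0.44)$\\
\hline
\end{tabular}
\end{center}
The Sampson network is too small for asymptotics to be informative. The other two, a school friendship network and a transcription network, both give estimates near $(-1,1/2)$, where the first hub is born. Theorem~\ref{thm:mle} suggests that this agreement is a property of the model and says little about the two networks. The comparison is only an illustration. We have not computed the constant in Theorem~\ref{thm:gap}, and we do not claim that these particular fits are bimodal.

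\section{Sharp counting of graphs with hubs}\label{sec:count}

We now prove Theorem~\ref{thm:window} and part 2 of Theorem~\ref{thm:phases} together. Fix $2\le s\le k-1$ and $h=k-s$. In the window, the \emph{active ranks} are $s$ and $s+1$, and $F=F_\lambda$. In phase $s$, the only active rank is $s$, all variables $y$ below are zero, terms involving $\lambda$ are omitted, and $F$ is defined only at $(1,0,\dots,0)$, with value $\phi_s(0,1)$. In both cases let $F^*=\max F$. By \eqref{eq:ratio}, $M_r$ is of order $M$ for active $r$ and is $o(M)$ otherwise.

\subsection{A volume estimate}

Let $\Pi_r(m,\ell)$ be the set of $\xi\in[0,\infty)^\ell$ whose increasing rearrangement satisfies $\xi_{(i)}<\binom{m+i-1}r$ for all $i$. Let $L=\lceil\sqrt n\rceil$.

\begin{lemma}\label{lem:vol}
For $2\le r\le k$ and $0\le m,\ell\le n$,
\[
\vol\Pi_r(m,\ell)\le\ell^\ell\ee^{\phi_r(m,\ell)+O(\log n)},\qquad
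\vol\Pi_r(m+L+r,\ell)\ge\ell^\ell\ee^{\phi_r(m,\ell)-O(\sqrt n\log n)}.
\]
Given $m$ old and $\ell$ new vertices, there are at least $\vol\Pi_r(m,\ell)$ acyclic ways to give each new vertex $r$ parents among the $m+\ell$ vertices.
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. Let $u_0=\min(\ell,m/(r-1))$. Define $\gamma(u)=(m+u)^r/r!$ on $[u_0,\ell]$, and let $\gamma$ be linear on $[0,u_0]$ with $\gamma(0)=0$. Then $\gamma$ is convex and continuously differentiable, and $\gamma(u)\le(m+u)^r/r!$. Direct integration gives $\int_0^\ell\log\gamma'=\phi_r(m,\ell)$.

For the upper bound we may assume $m\ge r$, since otherwise the set is empty. Then $\gamma'\ge1$. The function $\psi=1/(\gamma'\circ\gamma^{-1})$ is non-increasing on $[0,\gamma(\ell)]$ and has integral $\ell$. On $\Pi_r(m,\ell)$ we have $\xi_{(i)}\le\gamma(\max(i,u_0))$, so $\psi(\xi_{(i)})\ge1/\gamma'(i)$. Integrating $\prod_i\psi(\xi_i)$ gives
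\[
\vol\Pi_r(m,\ell)\le\ell^\ell\prod_{i=1}^\ell\gamma'(i)\le\ell^\ell\,\gamma'(\ell)\,\ee^{\phi_r(m,\ell)}.
\]

For the lower bound, cut $[0,\ell]$ at the points $a_j=\min(jL,\ell)$, and let $b_j=a_j-a_{j-1}$. Consider the $\xi$ with exactly $b_j$ coordinates in $[\gamma(a_{j-1}),\gamma(a_j))$ for each $j$. They satisfy $\xi_{(i)}<(m+i+L)^r/r!$, so they lie in $\Pi_r(m+L+r,\ell)$. By Jensen's inequality, their volume is
\[
\ell!\prod_j\frac{(\gamma(a_j)-\gamma(a_{j-1}))^{b_j}}{b_j!}\ \ge\ \ee^{\phi_r(m,\ell)}\,\ell!\prod_j\frac{b_j^{b_j}}{b_j!}.
\]
There are $O(\sqrt n)$ factors, and Stirling's formula gives the bound.

Finally, give the old vertices height zero, and use the rule $\mathbf 1\{|S|=r\}$. Run the recovery procedure of Lemma~\ref{lem:box} on any $\xi\in\Pi_r(m,\ell)$. When $j<\ell$ new vertices have been placed, the known intervals cover $[0,\binom{m+j}r)$, which contains at least $j+1$ coordinates. So the procedure places every vertex. Thus $\Pi_r(m,\ell)$ is covered by unit cubes, one for each acyclic assignment.
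\end{proof}

We also need a continuity estimate. From the definition,
\[
\partial_x\phi_r\le1+(r-1)\log(1+y/x)\le1+(r-1)\sqrt{y/x},
\]
and hence, for $\eta\ge0$,
\begin{equation}\label{eq:mod}
\phi_r(x+\eta,y)\le\phi_r(x,y)+\eta+2(r-1)\sqrt{\eta y}.
\end{equation}

\subsection{The lower bound}

Make $[k]$ a clique, oriented towards smaller labels, and let $Q=[h]$. Give the next $L+1$ vertices the parent set $[k]$. Let $V$ consist of the $L+s+1$ vertices used so far outside $Q$. Split the remaining $n'=n-k-L-1$ vertices into sets $V_0,\dots,V_h$ of sizes $\ell_0,\dots,\ell_h$, where $(\ell_0,\dots,\ell_h)/n$ tends to a maximizer of $F$. Choose parents acyclically as follows.
\begin{itemize}
\item A vertex of $V_0$ takes $Q$ and $s$ vertices of $V\cup V_0$.
\item A vertex of $V_i$, $i\ge1$, takes $Q\setminus\{i\}$ and $s+1$ vertices of $V\cup V_0\cup V_i$.
\end{itemize}
Different choices give different parent systems, all with the same out-degrees. Two distinct orientations of a graph with equal out-degrees differ on a union of directed cycles, so the underlying graphs are also distinct.

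Since $q\ge1$, the parent sets in $V_0$ and those of the $L+1$ extra vertices have weight at least $M_s/n^s$. Those in $V_i$, $i\ge1$, have weight at least $M_{s+1}/n^{s+1}$. By Lemma~\ref{lem:vol}, the number of choices is at least
\[
\frac{n'!}{\prod_i\ell_i!}\,\prod_i\ell_i^{\ell_i}\,\exp\Bigl(\phi_s(0,\ell_0)+\sum_{i\ge1}\phi_{s+1}(\ell_0,\ell_i)-o(n)\Bigr).
\]
Stirling's formula, \eqref{eq:scale} and $|\theta|=o(n)$ now give
\begin{equation}\label{eq:lower}
c_k(\theta)\ge M_s^n\,\ee^{nF^*-o(n)}.
\end{equation}

\subsection{The upper bound}

Call a set $S$ \emph{regular} if it is full of an active rank and $S\cap H$ is its base. The irregular sets have total weight $o(M)$. This follows from Lemma~\ref{lem:sets} with $\delta=1/\log n$, from $M\to\infty$, and from the fact that only $O(|H|n^{r-1})$ full sets of rank $r$ have a tip in $H$. Call a vertex regular if its parent set is regular. By Lemma~\ref{lem:rare}, we may restrict attention to graphs in which the number $\ell_*$ of irregular vertices is at most $\eps_nn$, for a fixed sequence $\eps_n\to0$.

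The \emph{class} of a regular vertex $v$ is $B=P(v)\cap H$. For each $B\subseteq H$ such that $r=k-|B|$ is active, let $\ell_B$ be the number of vertices of class $B$. Let $m_B$ be the number of all other vertices $u$ with $B\subseteq P(u)$. The \emph{profile} of the graph consists of $H$ and these numbers. There are $O(\log^kn)$ classes, and so $\ee^{o(n)}$ profiles.

Fix a profile, and fix which vertices are irregular and which belong to each class. Apply Lemma~\ref{lem:box}, giving irregular vertices the rule $w$. Give the vertices of class $B$ the indicator of the sets $B\cup T$ such that $|T|=r$ and $B\subseteq P(u)$ for all $u\in T$. The box of a graph then has volume $\prod_{v\text{ irregular}}w(P(v))$.

List class $B$ as $v_1,v_2,\dots$ in order of height. The sets listed no later than $P(v_i)$ contain only vertices lower than $v_i$. At most $m_B+i-1$ of these vertices $u$ have $B\subseteq P(u)$. So the coordinate of $v_i$ is less than $\binom{m_B+i-1}r$, and the box lies in
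\[
[0,CM)^{\ell_*}\times\prod_B\Pi_r(m_B,\ell_B).
\]
The total weight of the profile is therefore at most
\[
\frac{n!}{\ell_*!\prod_B\ell_B!}\,(CM)^{\ell_*}\prod_B\Bigl(\frac{M_r}{n^r}\Bigr)^{\ell_B}\vol\Pi_r(m_B,\ell_B)
\ \le\ \ee^{o(n)}M_s^{\ell_*}\prod_BM_r^{\ell_B}\,\ee^{n\phi_r(m_B/n,\,\ell_B/n)}.
\]
Here we used Lemma~\ref{lem:vol}, \eqref{eq:scale}, $\ell^\ell\le\ell!\,\ee^\ell$ and $\ell_*=o(n)$.

Write $Q$ for classes of size $h$ and $R$ for classes of size $h-1$. Put
\[
x_Q=\ell_Q/n,\qquad y_R=\ell_R/n,\qquad x_R=\sum_{Q\supset R}x_Q .
\]
A regular vertex $u$ with $B\subseteq P(u)$ has a class containing $B$. Hence $m_Q/n=\eta_Q$ and $m_R/n=x_R+\eta_R$, where the terms $\eta_B$ count irregular vertices and $\sum_B\eta_B\le2^k\eps_n$. By \eqref{eq:mod} and the Cauchy--Schwarz inequality, dropping all the $\eta_B$ costs a factor $\ee^{o(n)}$. So the profile has weight at most
\begin{equation}\label{eq:upper}
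M_s^n\,\ee^{n\Psi+o(n)},\qquad
\Psi=\sum_Q\phi_s(0,x_Q)+\sum_R\bigl[\phi_{s+1}(x_R,y_R)-y_R\log\lambda\bigr],
\end{equation}
with an error that is uniform over profiles.

\subsection{One clique of hubs is optimal}

The classes may overlap in an arbitrary pattern. We separate them by sharing each $y_R$ among the classes $Q\supset R$ in proportion to their sizes.

For $x_Q>0$ and $R\subset Q$, put $c_{Q,R}=x_Q/x_R$. The \emph{block} of $Q$ is the vector $(x_Q,(c_{Q,R}\,y_R)_{R\subset Q})$. Write it as $\pi_Q\zeta_Q$, with $\zeta_Q$ in the simplex. Each $R$ with $x_R=0<y_R$ forms a block of its own, with mass $\pi=y_R$ and $\zeta=(0,1,0,\dots,0)$. The masses of all blocks add up to $1-\ell_*/n$. By \eqref{eq:scale},
\begin{align*}
\phi_s(0,x_Q)&=\pi_Q\,\phi_s\Bigl(0,\frac{x_Q}{\pi_Q}\Bigr)+(s-1)x_Q\log\pi_Q,\\
\phi_{s+1}(x_R,y_R)&=\sum_{Q\supset R}\pi_Q\,\phi_{s+1}\Bigl(\frac{x_Q}{\pi_Q},\frac{c_{Q,R}\,y_R}{\pi_Q}\Bigr)+s\,y_R\sum_{Q\supset R}c_{Q,R}\log\frac{\pi_Q}{c_{Q,R}}\qquad(x_R>0).
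\end{align*}
By Jensen's inequality, the last sum is at most $\log\sum_{Q\supset R}\pi_Q\le0$. When $x_R=0$, we have $\phi_{s+1}(0,y_R)\le y_R\,\phi_{s+1}(0,1)$. Therefore
\begin{equation}\label{eq:blocks}
\Psi\le\sum_{\text{blocks}}\pi F(\zeta)+(s-1)\sum_Qx_Q\log\pi_Q\le F^*+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window} and of Theorem~\ref{thm:phases}, part 2]
Sum \eqref{eq:upper} over the profiles, and compare with \eqref{eq:lower} and \eqref{eq:blocks}. This gives the formula for $\log c_k(\theta)$. It also shows that, with probability $1-o(1)$, the profile of $G$ has $\Psi\ge F^*-o(1)$. For such a profile, \eqref{eq:blocks} and $s\ge2$ give
\[
\sum_{\text{blocks}}\pi\,\bigl(F^*-F(\zeta)\bigr)=o(1),\qquad\sum_Qx_Q\log(1/\pi_Q)=o(1).
\]
By Proposition~\ref{prop:max} and compactness, there is $c>0$ such that every point with $F>F^*-c$ has $x>c$. By the first estimate, the blocks with $x_Q>c\pi_Q$ carry mass $1-o(1)$. By the second, the sum of $\pi_Q\log(1/\pi_Q)$ over these blocks is $o(1)$. Hence a single block $Q$ has $\pi_Q=1-o(1)$, and $\zeta_Q$ is within $o(1)$ of a maximizer $(x,y_1,\dots,y_h)$.

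Write $Q=\{u_1,\dots,u_h\}$. Up to $o(n)$ vertices, the graph consists of $xn$ vertices of class $Q$ and, for each $i$, $y_in$ vertices of class $Q\setminus\{u_i\}$. A vertex of $H$ has at most $k$ parents, and its regular children are the vertices whose class contains it. So $u_i$ has degree $(1-y_i)n+o(n)$, where $1-y_i\ge x>c$, and every other vertex of $H$ has degree $o(n)$. Vertices outside $H$ have degree less than $n/\log n$. In phase $s$ all $y_i$ are zero, so each of the $k-s$ hubs has degree $n-o(n)$.
\end{proof}

\section{Discussion}\label{sec:disc}

A bound on the degeneracy is attractive because it enforces sparsity without limiting degrees. We have shown that the edge-triangle model uses exactly this freedom. For $k\ge3$, it passes from graphs with almost no triangles to graphs with almost as many as possible through $k-2$ phases with hubs. Maximum likelihood places the triangle parameter on the boundaries of these phases, and the fitted model can be bimodal. A sparse model of clustering without hubs therefore needs an additional term or constraint that controls the largest degrees.

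Three questions remain. First, we have not determined the degrees in the last window, where $q$ is of order $n$ and all $k-2$ hubs disappear. Second, Theorem~\ref{thm:window} assumes $M\to\infty$. An extension to bounded $M$ would locate the modes in Theorem~\ref{thm:gap}. Third, Proposition~\ref{prop:max} suggests that the first hub is already present below its window, with degree of order $q^{k-1}$. Our error terms are too large to detect a hub of sublinear degree.

\begin{thebibliography}{99}

\bibitem[Alon and Shikhelman(2016)]{AS}
N.~Alon and C.~Shikhelman. Many $T$ copies in $H$-free graphs. \emph{J. Combin. Theory Ser. B} 121, 2016.

\bibitem[Beineke and Pippert(1969)]{BP}
L.~W. Beineke and R.~E. Pippert. The number of labeled $k$-dimensional trees. \emph{J. Combin. Theory} 6, 1969.

\bibitem[Chakraborty et~al.(2021)]{CHH1}
S.~Chakraborty, R.~van~der Hofstad and F.~den Hollander. Sparse random graphs with many triangles. arXiv:2112.06526, 2021.

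\bibitem[Chakraborty et~al.(2024)]{CHH2}
S.~Chakraborty, R.~van~der Hofstad and F.~den Hollander. Tame sparse exponential random graphs. arXiv:2406.17390, 2024.

\bibitem[Chatterjee and Diaconis(2013)]{CD}
S.~Chatterjee and P.~Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41, 2013.

\bibitem[Collet and Eckmann(2002)]{CE}
P.~Collet and J.-P. Eckmann. The number of large graphs with a positive density of triangles. arXiv:math-ph/0203009, 2002.

\bibitem[Cook and Dembo(2022)]{CookDembo}
N.~A. Cook and A.~Dembo. Typical structure of sparse exponential random graph models. arXiv:2208.06397, 2022.

\bibitem[Foata and Riordan(1974)]{FR}
D.~Foata and J.~Riordan. Mappings of acyclic and parking functions. \emph{Aequationes Math.} 10, 1974.

\bibitem[Handcock(2003)]{Handcock}
M.~S. Handcock. Assessing degeneracy in statistical models of social networks. CSSS Working Paper 39, University of Washington, 2003.

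\bibitem[Karwa et~al.(2022)]{KPB}
V.~Karwa, S.~Petrovi\'c and D.~Baji\'c. DERGMs: degeneracy-restricted exponential family random graph models. \emph{Network Science} 10, 2022. arXiv:1612.03054.

\bibitem[Liu(2021)]{Liu}
C.-H. Liu. Homomorphism counts in robustly sparse graphs. arXiv:2107.00874, 2021.

\bibitem[Priez(2015)]{Priez}
J.-B. Priez. Enumeration of minimal acyclic automata via generalized parking functions. \emph{Proceedings of FPSAC}, 2015.

\bibitem[Rinaldo et~al.(2009)]{RFZ}
A.~Rinaldo, S.~E. Fienberg and Y.~Zhou. On the geometry of discrete exponential families with application to exponential random graph models. \emph{Electron. J. Stat.} 3, 2009.

\bibitem[Schweinberger(2011)]{Schweinberger}
M.~Schweinberger. Instability, sensitivity, and degeneracy of discrete exponential families. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\bibitem[Stanley and Pitman(2002)]{SP}
R.~P. Stanley and J.~Pitman. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \emph{Discrete Comput. Geom.} 27, 2002.

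\bibitem[van~der Hoorn et~al.(2019)]{HLM}
P.~van~der Hoorn, G.~Lippner and E.~Mossel. Regular graphs with linearly many triangles. arXiv:1904.02212, 2019.

\bibitem[Yin et~al.(2016)]{YRF}
M.~Yin, A.~Rinaldo and S.~Fadnavis. Asymptotic quantization of exponential random graphs. \emph{Ann. Appl. Probab.} 26, 2016.

\end{thebibliography}

\end{document}
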